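# Sufficient Selection for Arbitrary Integer Weights: Near-Optimal Amortized Lookups without Preprocessing

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Jebara showed that the selection step of belief propagation for $b$-matching on $N$ nodes needs about $\sqrt{bN}$ lookups per node, provided that weights and messages have independent random sort orders. We remove this assumption. For every matrix of integer weights with $N^{o(1)}$ bits each, and every adaptively chosen sequence of at least $N$ message vectors, a deterministic polynomial-time algorithm performs all selections exactly with $N^{o(1)}\sqrt{bN}$ amortized weight lookups per node. It stores $N^{o(1)}\sqrt{bN}$ words per node and needs no preprocessing. More generally, for $1\le s\le N$, it makes $N^{2+o(1)}/s$ amortized lookups per iteration in $sbN^{1+o(1)}$ words. We prove that this tradeoff is optimal for selection up to $N^{o(1)}$ factors. The bookkeeping takes $sN^{2+o(1)}$ operations per iteration, so the algorithm saves time when weights are costly to evaluate. For random weights, we also give a method that runs in near-linear time per iteration, for constant $b$ and with a full cache, however the messages depend on the weights.

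## 1 INTRODUCTION

A maximum weight perfect $b$-matching is a heaviest subgraph with prescribed degrees. Belief propagation seeks one by repeating a single operation: for each row of the weight matrix $W$, find the few largest sums $W_{ij}+y_j$, where $y$ is a vector of messages. In large dense problems, $W$ is not stored. Each weight is recomputed from two node descriptors when it is needed, and we call this a *lookup*. A direct iteration on $N$ nodes makes order $N^2$ lookups.

Huang and Jebara (2011) reduce this cost by scanning weights and messages in sorted order. Their Theorem 1 gives about $\sqrt{bN}$ expected lookups per row if the two orders are independent and random. For constant $b$, this yields $O(N^{2.5})$ over $O(N)$ iterations. The scan reads about $\sqrt{bN}$ positions of each sorted row, so the bound calls for a cache of that size per node. As those authors observe, the assumption need not hold: real weights are correlated, and the messages are computed from the weights. They exhibit an instance on which their method appears to remain quadratic, and they leave weaker assumptions as an open problem.

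This article obtains the same lookup and memory bounds, amortized and up to $N^{o(1)}$ factors, with no distributional assumption.

- **Arbitrary weights (Theorem 1, Corollary 1).** Suppose the weights are integers with $N^{o(1)}$ bits, and let $1\le s\le N$. Then $T$ exact iterations take $(T+N)N^{2+o(1)}/s$ lookups in total, starting from empty memory and using $sbN^{1+o(1)}$ words. The choice $s\approx\sqrt{N/b}$ gives the bounds above. Other arithmetic costs $sN^{2+o(1)}$ per iteration. If a lookup takes time $D\le N^2$ and $T\ge N$, the amortized time per iteration can be lowered from order $N^2D$ to $N^{2+o(1)}\sqrt D$.
- **Random weights, arbitrary messages (Theorem 2).** Suppose the rows have independent random sort orders. With high probability, a cache of size $c$ per node then gives time $O((b+\log N)(N^2/c+N\log N))$ for all message vectors simultaneously.
- **Optimality (Theorem 3).** For selection with arbitrary message vectors, the tradeoff of Theorem 1 cannot be improved by a polynomial factor, even with unlimited preprocessing.

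The first result is the main one. Every answered query gives upper bounds on the weights it did not select, and such bounds let later queries skip lookups. The difficulty is that messages can drift slowly, so that the stored bounds are always slightly too weak. We therefore extrapolate the drift and guess stronger bounds. A wrong guess shows that the proved bound has closed a constant fraction of its distance to the true weight. There may be too many wrong guesses to store, so we handle them by a recursion of the same procedure.

**Related Work.** Belief propagation for matching and $b$-matching was analyzed by Bayati et al. (2005) and Huang and Jebara (2007). The sorted scan of Huang and Jebara (2011) adapts that of McAuley and Caetano (2010). The square-root bound for independent lists also appears in Fagin (1999). Felzenszwalb and McAuley (2011) compute min-sum products of matrices with independent uniform entries in expected time $O(N^2\log N)$. Theorem 2 is in that line of work, but it allows the vectors to depend on the matrix and the cache to be truncated.

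The closest worst-case results concern Boolean matrices. Larsen and Williams (2017) answer Boolean matrix–vector queries with $\tilde O(N^{7/4})$ probes by remembering submatrices that contain few ones. Chakraborty et al. (2018) achieve $\tilde O(N^{3/2})$ probes and extra bits, with a preprocessing step that enumerates all submatrices, and they prove a nearly matching lower bound. From these papers we take the idea of storing certificates with explicit exceptions. Theorem 3 adapts the encoding argument of the second paper to general $b$. In the Boolean case an entry has to be certified only once, whereas a bound on an integer weight may be improved as many times as there are possible values. Our extrapolation scheme addresses this obstacle. It uses three familiar devices: threshold stopping (Fagin et al., 2003), doubling search (Bentley and Yao, 1976), and periodic rebuilding at several levels.

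The truly subcubic min-plus product of Alman and Vassilevska Williams (2026) takes all vectors in advance, whereas each message vector here depends on the previous answer. The $b$-matching problem itself can also be solved by flow methods. These run in almost-linear time (Chen et al., 2022) and have versions with subquadratic space (van den Brand et al., 2026). Our results concern selection and the exact iterates of belief propagation, and we do not claim to outperform flow solvers.

**Outline.** Section 2 presents the algorithm and proves the main theorem. Section 3 treats random weights and gives the lower bound. Section 4 discusses what remains open.

## 2 ALGORITHM DESCRIPTION

We first isolate the selection problem and reduce belief propagation to it. We then give the algorithm, its compact implementation, and its analysis.

### 2.1 Repeated Selection

Let $W$ be an $m\times n$ integer matrix with $|W_{ij}|\le U$, where $U\ge1$ is known, and let $N=m+n$. The matrix is accessible only through lookups. Row $i$ has a fixed target $k_i\in\{1,\dots,n\}$.

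A *query* is a vector $y\in\mathbb Z^n$. The *value* of entry $e=(i,j)$ is $W_e+y_j$. The answer lists, for each row $i$, the positions and values of $k_i$ entries of largest value, with ties broken arbitrarily. These entries are *selected*. Each query must be answered before the next is revealed. A query and its answer occupy $O(R)$ words, where
$$R=n+\sum_i k_i\ \ge N.$$
A word holds an index, a weight or a query coordinate, and arithmetic on words takes unit time.

In Sections 2.3–2.5 we replace $W_{ij}$ by $nW_{ij}$ and $y_j$ by $ny_j-j$. This preserves strict comparisons and makes the values in each row distinct. Afterwards $|W_e|<V$, where $V=nU+1$.

For a given query, let $\theta_i$ be the $k_i$'th largest value in row $i$. The *cutoff* of $e=(i,j)$ is $\tau(e)=\theta_i-y_j$. Then
$$e\text{ is unselected}\iff W_e<\tau(e).\tag{1}$$

### 2.2 Belief Propagation as Repeated Selection

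Consider a complete bipartite graph with sides of sizes $m$ and $n$. Each target degree $b_v$ is positive and smaller than the size of the opposite side. Let $b$ be the average target degree. Write $\sigma_k$ for the $k$'th largest element of a multiset. For nodes $u,v$ on opposite sides, the beliefs are
$$B^0_{uv}=W_{uv},\qquad B^t_{uv}=W_{uv}-\sigma_{b_v}\big(\{B^{t-1}_{vw}:w\ne u\}\big),\tag{2}$$
where $W_{uv}=W_{vu}$ is the edge weight.

We use the compact representation of Huang and Jebara (2011). Let $M_v$ consist of $b_v$ neighbors $w$ with largest $B^{t-1}_{vw}$. Let $\alpha_v\le\beta_v$ be the negatives of the $b_v$'th and $(b_v+1)$'th largest of these beliefs. Then $B^t_{uv}=W_{uv}+\beta_v$ if $u\in M_v$, and $B^t_{uv}=W_{uv}+\alpha_v$ otherwise. Initially $\alpha=\beta=0$ and all $M_v$ are empty. We store each $M_v$ together with the weights of its edges.

To advance one iteration, query $W$ and $W^{\mathsf T}$, each with the $\alpha$ values of its columns and with targets $k_u=b_u+1$. Suppose $v$ is not selected in row $u$ and $u\notin M_v$. Since $\alpha\le\beta$, the belief $B^t_{uv}$ is at most that of each of the $b_u+1$ selected neighbors. The new $\alpha_u$, $\beta_u$ and $M_u$ can therefore be computed from the selected neighbors and the nodes $v$ with $u\in M_v$. All of these weights are already known.

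Thus an iteration consists of two queries with $R=O(bN)$, followed by $O(bN)$ operations.

### 2.3 Selection with Extrapolated Bounds

Fix an integer $s$ with $1\le s\le mn/R$. With logarithms to base 2 unless marked otherwise, set
$$\lambda=\lceil\log_{3/2}(2V)\rceil,\qquad \Lambda=\lambda+1,\qquad h=\left\lceil\sqrt{\frac{\log N}{\log\Lambda}}\right\rceil,\qquad A=\left\lceil\Big(\frac{mn}{sR}\Big)^{1/h}\right\rceil.$$
The algorithm has $h$ levels. Define budgets $z_\ell=mn/A^\ell$ for $0\le\ell\le h$, so that $z_0=mn$ and $z_h\le sR$.

At each level $\ell\in\{1,\dots,h\}$, each entry $e$ has a *proved bound* $H_\ell(e)$ and a *guess* $G_\ell(e)$. All of these start at $V$, and we put $G_0(e)=-\infty$. We describe the algorithm as if these numbers were stored. Section 2.4 shows how to avoid storing them.

Each level has a counter $f_\ell$, initially zero. There is also a list $X$ of *exceptions*, initially empty, which holds entries together with their weights. We will maintain
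$$G_0(e)\le G_1(e)\le\dots\le G_h(e)\le H_h(e)\le\dots\le H_1(e)\le V,\qquad W_e<H_h(e),\tag{3}$$
$$W_e\ge G_h(e)\ \Longrightarrow\ e\in X.\tag{4}$$

A query is answered by running Algorithm 1 on every row.

---

**Algorithm 1** Selection in row $i$.

1. Mark the entries of row $i$ that lie in $X$ as known.
2. Give every other entry $e=(i,j)$ the key $G_h(e)+y_j$.
3. Visit these entries in nonincreasing order of key. At entry $e$, stop if at least $k_i$ known entries have value at least the key of $e$. Otherwise look up $W_e$ and mark $e$ as known.
4. Return the $k_i$ known entries of largest value.

---

The cutoffs $\tau(e)$ are now available, and Algorithm 2 is run once.

---

**Algorithm 2** Updating the bounds.

1. For $\ell=1,\dots,h$, let
$$C_\ell=\{e\text{ unselected}: G_{\ell-1}(e)\le\tau(e)<G_\ell(e)\}.$$
Choose $\ell$ with $|C_\ell|$ largest. If $|C_\ell|<mn/s$, stop. Otherwise perform steps 2 and 3, which form a *level-$\ell$ update*.
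2. *Touch* each $e\in C_\ell$ as follows.
   - Set $d\leftarrow H_\ell(e)-\tau(e)$. We call $d$ the *step*.
   - Set $H_\ell(e)\leftarrow\tau(e)$ and $G_\ell(e)\leftarrow\max\{G_{\ell-1}(e),\ \tau(e)-2d\}$.
   - For every $p>\ell$, set $G_p(e),H_p(e)\leftarrow\tau(e)$.
   - Look up $W_e$. If $W_e\ge G_\ell(e)$, the touch is a *miss*. In that case increment $f_\ell$, and then, if $\ell=h$ and $f_h\le z_h$, add $e$ to $X$.
3. If $f_\ell>z_\ell$, *restart* level $\ell$. That is, for all $p\ge\ell$ and all entries $e$, set $G_p(e),H_p(e)\leftarrow H_\ell(e)$ and $f_p\leftarrow0$. Also empty $X$.

---

A restart of level $\ell$ keeps the proved bounds at that level. It discards the guesses at that level and everything learned at later levels.

### 2.4 Implementation Details

The numbers $G_\ell(e)$ and $H_\ell(e)$ are represented by a chronological *log*. Each update appends a record of $O(R)$ words. The record contains the level, the vectors $y$ and $\theta$, the selected positions, and a bit saying whether a restart occurred. The assignments to $G$ and $H$ in Algorithm 2 depend only on this record and on the previous $G$ and $H$. Replaying the log from the initial state therefore reconstructs the current state without any lookups.

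When level $\ell$ restarts, we delete all records of levels greater than $\ell$. This does not change the outcome of a replay. Indeed, the deleted records modify only components with index greater than $\ell$, and those components never influence components with index at most $\ell$. The restart at the end of the log then overwrites all components with index greater than $\ell$ by $H_\ell$.

We replay one row at a time, using $O(hn)$ working space and $O(hn)$ time per record and row. One sweep over the rows runs Algorithm 1 and counts the sets $C_\ell$. If there is an update, a second sweep performs its lookups. The sets $C_\ell$ are never stored, and $X$ is kept as one list per row.

### 2.5 Analysis

We begin with correctness.

**Claim 1.** *Properties (3) and (4) hold between queries, and $|X|\le sR$. Algorithm 1 is correct, and it looks up only entries with $\tau(e)<G_h(e)$.*

*Proof.* The properties hold initially. Assume that they hold before a query.

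By (4), every entry outside $X$ has value strictly below its key. When Algorithm 1 stops early, every unknown entry therefore has smaller value than $k_i$ known entries. Hence the answer is correct.

Suppose the scan reaches an entry $e$ with $\tau(e)\ge G_h(e)$, so that its key is at most $\theta_i$. Every selected entry outside $X$ has key greater than $\theta_i$ and has already been visited. All $k_i$ selected entries are thus known, and the scan stops without looking up $e$.

A touched entry satisfies $W_e<\tau(e)$ by (1), and $G_{\ell-1}(e)\le\tau(e)<H_\ell(e)$ before the touch. So touches preserve (3). Restarts preserve it as well.

For (4), note that every assignment to $G_h(e)$ other than a level-$h$ touch sets it equal to a proved bound, which exceeds $W_e$. A level-$h$ touch that leaves $W_e\ge G_h(e)$ either adds $e$ to $X$ or is followed by a restart in the same update. The list $X$ is emptied only by a restart, after which $G_h=H_h$ for all entries. Finally, $X$ and $f_h$ are reset together, so $|X|\le z_h\le sR$. ∎

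Split the run after every restart of a level at most $\ell$, and call the resulting intervals *$\ell$-phases*. An update that causes a restart belongs to the phase it ends. The whole run is one $0$-phase, and each $\ell$-phase lies within an $(\ell-1)$-phase. The counter $f_\ell$ counts the level-$\ell$ misses in the current $\ell$-phase.

The next claim shows that extrapolation limits how often an entry is touched.

**Claim 2.** *During one $\ell$-phase, each entry is touched at most $\Lambda^\ell-1$ times in total at levels $1,\dots,\ell$.*

*Proof.* The case $\ell=0$ is trivial. Fix $\ell\ge1$ and an entry $e$. By induction, the touches of $e$ at levels below $\ell$ cut the phase into at most $\Lambda^{\ell-1}$ stretches. Within a stretch, $G_{\ell-1}(e)$ is constant, and $G_\ell(e)$ and $H_\ell(e)$ change only at level-$\ell$ touches of $e$.

Consider two consecutive such touches in a stretch, with cutoffs $\tau,\tau'$ and steps $d,d'$. The second touch requires
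$$G_{\ell-1}(e)\le\tau'<\max\{G_{\ell-1}(e),\ \tau-2d\}.$$
Hence $\tau'<\tau-2d$, and so $d'=\tau-\tau'>2d$. Every step is a positive integer smaller than $2V$, because $-V<W_e<\tau(e)<H_\ell(e)\le V$ before a touch. A stretch therefore contains at most $\lceil\log(2V)\rceil\le\lambda$ level-$\ell$ touches of $e$. The total is at most $\Lambda^{\ell-1}-1+\lambda\Lambda^{\ell-1}=\Lambda^\ell-1$. ∎

We next show that misses make progress, so that restarts are rare.

**Claim 3.** *For $1\le\ell\le h$, an $(\ell-1)$-phase contains at most $\lambda z_{\ell-1}$ level-$\ell$ misses and at most $\Lambda A$ $\ell$-phases.*

*Proof.* Call $H_\ell(e)-W_e$ the *slack* of $e$. It is an integer in $[1,2V)$. Consider a level-$\ell$ miss with cutoff $\tau$ and previous proved bound $H$. Then $W_e\ge\tau-2(H-\tau)$, which rearranges to
$$\tau-W_e\le\tfrac23\,(H-W_e).\tag{5}$$
So a miss multiplies the slack by at most $2/3$. During any interval in which $H_\ell(e)$ does not increase, $e$ therefore has at most $\lambda$ level-$\ell$ misses.

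The bound $H_1(e)$ never increases. This gives at most $\lambda mn=\lambda z_0$ misses at level 1.

Now let $\ell\ge2$. At a level-$\ell$ miss of $e$ we have $W_e\ge G_\ell(e)\ge G_{\ell-1}(e)$. Consider the most recent assignment to $G_{\ell-1}(e)$. Initialization, restarts, and touches at levels below $\ell-1$ all assign a number greater than $W_e$. The assignment must therefore come from a level-$(\ell-1)$ touch, and that touch was a miss. Charge the present miss to it.

Every restart of a level at most $\ell-1$ assigns to $G_{\ell-1}(e)$. So the charged miss lies in the current $(\ell-1)$-phase, in an update that caused no restart. After such an update $f_{\ell-1}\le z_{\ell-1}$, so the phase has at most $z_{\ell-1}$ misses that can be charged. While a given one remains the most recent assignment to $G_{\ell-1}(e)$, only level-$\ell$ touches change $H_\ell(e)$, and they decrease it. By (5), it is charged at most $\lambda$ times. This proves the first assertion.

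Within an $(\ell-1)$-phase, each $\ell$-phase except the last ends with a restart of level $\ell$, and so contains more than $z_\ell$ level-$\ell$ misses. The number of $\ell$-phases is thus at most $1+\lambda z_{\ell-1}/z_\ell\le\Lambda A$. ∎

Define
$$\kappa=\Big(\Lambda\,2^{\sqrt{\log N\log\Lambda}}\Big)^{C}$$
for a sufficiently large absolute constant $C$. Since $\Lambda=O(\log(NU))$, we have $\kappa=N^{o(1)}$ whenever the weights have $N^{o(1)}$ bits. For polynomially bounded weights, $\kappa=2^{O(\sqrt{\log N\log\log N})}$.

**Theorem 1.** *Let $W$ be any $m\times n$ integer matrix with $|W_{ij}|\le U$, and let $s$ be an integer with $1\le s\le mn/R$. Without preprocessing, the deterministic algorithm above answers any $T$ adaptively chosen queries exactly, using at most*
$$\kappa\Big(T+\frac{mn}{R}\Big)\frac{mn}{s}$$
*lookups in total. It uses at most $\kappa sR$ words of memory and at most $\kappa smn$ other operations per query.*

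*Proof.* Correctness is Claim 1. The parameters satisfy
$$A^h\le2^h\frac{mn}{sR},\qquad A\le2N^{1/h}\le2\cdot2^{\sqrt{\log N\log\Lambda}},\qquad \Lambda^h\le\Lambda\,2^{\sqrt{\log N\log\Lambda}}.\tag{6}$$

*Lookups.* By Claim 3, the whole run has at most $(\Lambda A)^\ell$ $\ell$-phases. By Claim 2, each contains at most $\Lambda^\ell mn$ level-$\ell$ touches. Whatever the value of $T$, the total number $Z$ of touches therefore satisfies
$$Z\le h\Lambda^{2h}A^h\,mn\le h(2\Lambda^2)^h\,\frac{(mn)^2}{sR}.$$
By Claim 1, an entry looked up in Algorithm 1 is either selected or lies in some $C_\ell$. A query without an update thus makes at most $R+hmn/s$ lookups. A query with a level-$\ell$ update makes at most $R+(h+1)|C_\ell|$, including those in Algorithm 2. Since $R\le mn/s$, the total is at most $(h+1)(Tmn/s+Z)$. By (6), this is within the stated bound.

*Memory.* All level-$\ell$ records in the log belong to the current $(\ell-1)$-phase. By Claims 2 and 3, that phase has at most $\Lambda A\cdot\Lambda^\ell mn$ level-$\ell$ touches. Each record accounts for at least $mn/s$ of them. The log therefore has at most
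$$J=h\Lambda^{h+1}As$$
records. The memory used is $O(JR+sR+hn)$, which is at most $\kappa sR$ by (6).

*Other operations.* The two sweeps of Section 2.4, including the sorting of keys, take $O(mn(hJ+\log N))$ operations. This is at most $\kappa smn$. ∎

**Corollary 1.** *Consider a $b$-matching instance as in Section 2.2, with arbitrary integer weights of $N^{o(1)}$ bits. For every integer $1\le s\le N$, the first $T$ iterations of (2) can be computed exactly and deterministically, in compact form, with*
$$(T+N)\,N^{2+o(1)}/s\ \text{ lookups},\qquad sbN^{1+o(1)}\ \text{ words},$$
*and $sN^{2+o(1)}$ other operations per iteration. In particular:*

1. *For $T\ge N$, it suffices to use $N^{o(1)}\sqrt{bN}$ words per node and $N^{o(1)}\sqrt{bN}$ amortized lookups per node and iteration. For constant $b$, $O(N)$ iterations take $N^{2.5+o(1)}$ lookups.*
2. *If a lookup takes time $D$, where $1\le D\le N^2$, and $T\ge N$, then amortized time $N^{2+o(1)}\sqrt D$ per iteration is achievable with $bN^{1+o(1)}\sqrt D$ words.*

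*Proof.* Apply Theorem 1 to $W$ and $W^{\mathsf T}$, using Section 2.2 and the bounds $R=O(bN)$ and $mn/R\le N$. If $s>mn/R$ for either matrix, store that matrix instead. This takes fewer than $sR$ words and only $mn\le N^3/s$ lookups. For the two special cases, take $s=\lceil\sqrt{N/b}\,\rceil$ and $s=\lceil\sqrt D\,\rceil$. ∎

The beliefs are exactly those of (2), so existing convergence guarantees apply unchanged.

## 3 RANDOM AND ADVERSARIAL INSTANCES

We analyze two families of inputs. On the first, the running time can be made small even when lookups have unit cost. The second shows that the tradeoff in Theorem 1 is nearly optimal.

### 3.1 Random Weights

Let $\rho_i(j)$ be the position of column $j$ when row $i$ is sorted by decreasing weight. In this subsection, weights and queries may be real, and lookups and arithmetic have unit cost.

**Theorem 2.** *Suppose $\rho_1,\dots,\rho_m$ are independent uniformly random permutations, all $k_i\le k$, and $c\in\{1,\dots,n\}$. In time $O(N^2\log N)$ one can build a structure of $O((c+k)N)$ words that answers every query correctly. With probability at least $1-1/N$ over $W$, it answers all queries, including those that depend on $W$, in time*
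$$O\big((k+\log N)(N^2/c+N\log N)\big)$$
*per query.*

*Proof.* Cache the $c$ heaviest entries of each row in sorted order. For each column, also list its cached entries in increasing order of $\rho_i(j)$. Put
$$a=\lceil32(k+\ln N)\rceil,\qquad p_t=2^t\lceil an/c\rceil,\qquad r_t=\lceil c/2^t\rceil,$$
and let $t^*$ be the first $t\ge0$ with $p_t\ge n$. For $t<t^*$ we have $r_t\ge a$ and $an\le p_tr_t\le4an$.

Given $y$, sort its coordinates, and let $S_t$ consist of the $\min\{p_t,n\}$ columns with largest $y_j$. For $t<t^*$, call row $i$ *good at $t$* if at least $k$ columns $j\in S_t$ have $\rho_i(j)\le r_t$, and *bad at $t$* otherwise. Select among the following entries:

1. all entries in the columns of $S_0$;
2. for each $t<t^*$, the entries with $j\in S_{t+1}\setminus S_t$ and $\rho_i(j)\le r_t$;
3. the whole of each row that is bad at $0$, and the $r_{t-1}$ heaviest entries of each row that is first bad at some $t\ge1$.

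Suppose $(i,j)$ is omitted, with $j\in S_{t+1}\setminus S_t$. Row $i$ is good at $0$. Let $u\le t$ be the largest index such that the row is good at all of $0,\dots,u$. Then $j\notin S_u$. Also $\rho_i(j)>r_u$, by rule 2 if $u=t$ and by rule 3 otherwise. The $k$ entries that make the row good at $u$ thus have value at least that of $(i,j)$, and rules 1 and 2 include them. So the answer is correct.

For the running time, fix $t<t^*$ and a set $S$ of $p_t$ columns. In each row, the number of $j\in S$ with $\rho_i(j)\le r_t$ is hypergeometric with mean at least $a$. By the Chernoff bound, it is below $k$ with probability at most $e^{-a/8}\le N^{-4}$. The rows are independent. Hence the probability that *some* set of $p_t$ columns has $p_t$ bad rows is at most
$$n^{p_t}m^{p_t}N^{-4p_t}\le N^{-2p_t}.$$
For a fixed column $j$, the number of rows with $\rho_i(j)\le r_t$ is binomial with mean at most $Nr_t/n$. It exceeds $6Nr_t/n$ with probability at most $2^{-6Nr_t/n}\le2^{-6a}$. By a union bound over $t$ and $j$, none of these events occurs with probability at least $1-1/N$. This outcome depends only on $W$, and we assume it from now on.

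Using the column lists, testing goodness at $t$ and applying rule 2 take time $O(N+p_tNr_t/n)=O(aN)$. Rule 1 and the rows bad at $0$ cost $O(p_0N)=O(aN^2/c)$. The rows first bad at $t\ge1$ cost $O(p_tr_{t-1})=O(aN)$. There are $O(\log N)$ values of $t$. Finally, linear-time selection with a buffer of $2k$ entries per row extracts the answers in time proportional to the number of entries examined. ∎

Take $m=n$ and independent weights from a common continuous distribution. Theorem 2 then applies to both $W$ and $W^{\mathsf T}$, and so to the actual messages of belief propagation. With bounded degrees and $c=n$, every iteration takes $O(N\log^2N)$ time with high probability. Thus $O(N)$ iterations take $O(N^2\log^2N)$ time, in quadratic memory.

### 3.2 An Adversarial Example

The following argument extends that of Chakraborty et al. (2018) to $b$ selected entries per row and to amortized cost.

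**Theorem 3.** *Let $m=n$ and $k_i=b$ for all $i$. Suppose $L=n/(sb)$ is an integer with $L\ge32$, and let $T$ be a multiple of $s$. Consider any deterministic or zero-error randomized algorithm, with unlimited preprocessing, whose memory between queries has $sbn$ bits. There are a $0/1$ matrix and $T$ queries in $\{0,1\}^n$ on which it makes at least $Tn^2/(64s)$ lookups in expectation.*

*Proof.* Divide the columns into $s$ blocks, and each block into $b$ groups of $L$ columns. In each row and group, place a single 1 independently and uniformly at random. There are $P=sbn$ ones and $L^P$ equally likely matrices, and $PL=n^2$.

The queries cycle through the indicator vectors of the $s$ blocks. The answer to such a query consists of exactly the ones in its block. So the answers in one cycle determine $W$.

Fix the algorithm's random choices and one cycle. Call $W$ *cheap* if this cycle makes at most $Q=\lfloor n^2/32\rfloor$ lookups. For a cheap $W$, append lookups of all $P$ reported entries to the cycle, and discard repeated lookups. Pad the sequence of results with zeros to length $Q+P$. It contains exactly $P$ ones. This sequence and the memory at the start of the cycle determine the execution, and hence $W$. The number of cheap matrices is therefore at most
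$$2^P\binom{Q+P}{P}\le\Big(\frac{2e(Q+P)}{P}\Big)^P\le\Big(\frac{2eL}{16}\Big)^P\le\frac{L^P}{2}.$$
Each cycle thus makes at least $n^2/64$ lookups on average over $W$. Sum over the $T/s$ cycles, average over the random choices, and fix a matrix that attains at least the average. ∎

In this range, $M$ bits of memory force $\Omega(bN^3/M)$ amortized lookups per query. For $T\ge N$, Theorem 1 attains this tradeoff up to $N^{o(1)}$ factors in memory and lookups.

## 4 DISCUSSION

For integer weights of $N^{o(1)}$ bits, the $\sqrt{bN}$ lookup bound of sufficient selection does not depend on random orders. It holds in the worst case, amortized over at least $N$ iterations and up to an $N^{o(1)}$ factor, and the required bounds can be learned during the run. With all $k_i=1$, Theorem 1 applies to any iteration of max-plus matrix–vector products with a fixed integer matrix, including the Viterbi and Bellman–Ford recurrences.

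Three questions remain. First, Theorem 1 does not give subquadratic running time when lookups have unit cost. Doing so by a polynomial factor for all inputs would, in particular, give a truly subquadratic algorithm for online Boolean matrix–vector multiplication. Second, we do not know whether $\kappa$ can be made polylogarithmic, or whether the additive term $mn/R$ can be reduced for short runs. Third, Theorem 3 concerns arbitrary queries. The particular queries generated by belief propagation might allow a better tradeoff.
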